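# The norm of the inclusion between Gaussian reproducing kernel Hilbert spaces on algebraic sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a subset of $\mathbb R^d$ with non-empty interior, the inclusion between the reproducing kernel Hilbert spaces (RKHSs) of the Gaussian kernels with widths $\sigma<\tau$ has squared norm $(\tau/\sigma)^d$. We ask for which sets the exponent $d$ can be lowered. On subsets of an algebraic variety of dimension $m$ and degree $D$ we bound the squared norm by an explicit multiple of $D(\tau/\sigma)^m$, without assuming smoothness or boundedness. We then show that the exact leading constant, taken over all such varieties, is $D$. Conversely, if a set lies in no algebraic hypersurface, then the bound $(\tau/\sigma)^d$ is optimal for every ratio of the widths. We also give consequences for the approximation error of support vector machines.

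**Index Terms:** Gaussian RBF Kernels, Intrinsic Dimension, Algebraic Varieties, Learning Theory

## 1 Introduction

Learning methods based on the Gaussian kernel $k_\sigma(x,y):=\exp(-\sigma^2|x-y|^2)$ have to select the width $\sigma$, so it matters how the RKHSs $H_\sigma(X)$ compare with each other. Steinwart, Hush, and Scovel [1] proved
$$\|\mathrm{id}:H_\sigma(X)\to H_\tau(X)\|^2\le(\tau/\sigma)^d,\qquad X\subset\mathbb R^d,\quad 0<\sigma<\tau, \tag{1}$$
with equality if $X$ has non-empty interior; see also [2] and [3]. Many input sets, such as sparse vectors, matrices of low rank, or rotations, have a dimension much smaller than $d$. It is natural to ask whether this dimension can replace $d$ in (1).

For a set of $D$ points, Vybíral's variant of the Schur product theorem [4] yields the bound $D$. For curved or singular sets of positive dimension we know of no corresponding result. Intrinsic dimensions do appear in entropy estimates [5], in norm bounds for certain approximants on a fixed smooth compact manifold [6], [7], and in low-rank approximations of kernels on varieties [8]. However, these results concern approximation, whereas (1) requires each $f\in H_\sigma(X)$ to be reproduced exactly on $X$.

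We show that the answer depends on algebraic structure. Every subset of a variety of dimension $m$ admits the exponent $m$, and the asymptotically sharp constant is the degree. In contrast, an arc of the analytic curve $x_2=e^{x_1}$ admits no bound in terms of $\tau/\sigma$ that is better than the one for the whole plane.

Section 2 collects the facts we need from the literature. Section 3 states the results and their consequences, and Section 4 proves them.

## 2 Preliminaries

For a non-empty $X\subset\mathbb R^d$ we denote the left side of (1) by $N_X(\sigma,\tau)$, and we always write $t:=\tau/\sigma$. For finitely supported weights $c=(c_x)$ let
$$Q_\sigma(c):=\sum_{x,y}c_x\bar c_y\,k_\sigma(x,y)=(4\pi\sigma^2)^{-d/2}\int_{\mathbb R^d}\Big|\sum_xc_xe^{ix\cdot\xi}\Big|^2e^{-|\xi|^2/(4\sigma^2)}d\xi .$$
Aronszajn's inclusion theorem [9] gives
$$N_X(\sigma,\tau)=\sup_{c\ne0}Q_\sigma(c)/Q_\tau(c), \tag{2}$$
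where $c$ runs over the real, or equivalently the complex, weights on $X$. In particular, it suffices to prove upper bounds for finite subsets of $X$. Moreover, $N_X(s\sigma,s\tau)=N_{sX}(\sigma,\tau)$ for $s>0$.

We use both descriptions of Gaussian RKHSs from [1]. First, the entire functions with
$$\|g\|_\sigma^2:=(2\sigma^2/\pi)^d\int_{\mathbb C^d}|g(z)|^2e^{-4\sigma^2|\operatorname{Im}z|^2}dz<\infty$$
form the RKHS $H_{\sigma,\mathbb C^d}$ of $k_\sigma(z,w):=\exp(-\sigma^2\sum_j(z_j-\bar w_j)^2)$. It has an orthonormal basis (ONB) $(e_\nu)$ of positive multiples of $z^\nu\exp(-\sigma^2\sum_jz_j^2)$, and $\|\operatorname{Re}g_{|X}\|_{H_\sigma(X)}\le\|g\|_\sigma$. Second, the function $\varphi_\sigma(z):=(4\sigma^2/\pi)^{d/4}\exp(-2\sigma^2\sum_jz_j^2)$ satisfies
$$\int_{\mathbb R^d}\varphi_\sigma(z-a)\overline{\varphi_\sigma(w-a)}\,da=k_\sigma(z,w). \tag{3}$$
If $(e_\nu)$ is an ONB of $H_{\kappa,\mathbb C^d}$ and $g_\nu\in H_{\gamma,\mathbb C^d}$, then Aronszajn's product theorem [9] gives
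$$\Big\|\sum_\nu g_\nu e_\nu\Big\|^2_{\sqrt{\gamma^2+\kappa^2}}\le\sum_\nu\|g_\nu\|_\gamma^2. \tag{4}$$

**Definition 2.1** For integers $0<m<d$ and $D\ge1$, let $\mathcal V=\mathcal V(d,m,D)$ be the family of non-empty algebraic sets $V\subset\mathbb C^d$ whose irreducible components all have dimension $m$ and have degrees summing to at most $D$. We write
$$\Lambda(t):=\sup\{N_X(\sigma,t\sigma):\ \sigma>0,\ V\in\mathcal V,\ \emptyset\ne X\subset V\cap\mathbb R^d\}.$$

By (2) and the Schur product theorem, $N_X(\sigma,\tau)\le N_X(\sqrt{\sigma^2-u},\sqrt{\tau^2-u})$ for $0\le u<\sigma^2$. Hence $\Lambda$ is non-decreasing.

Part *i)* of the next theorem is due to Chardin [10]. Part *ii)* is classical and can be found in [11]. We denote $2m$-dimensional volume by $dA$.

**Theorem 2.2** *Let $V\in\mathcal V$.*

*i) The restrictions to $V$ of the polynomials of degree at most $n$ form a space of dimension at most $D\binom{n+m}{m}$.*

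*ii) Integration over $V$ is a closed current. The volume of $V$ in a ball of radius $R$ is at most $D\pi^mR^{2m}/m!$, and it is at least $\pi^mR^{2m}/m!$ if the center lies in $V$.*

For the exact leading constant we also need limits of varieties. We identify $V\in\mathcal V$ with its reduced projective closure, and let $\mathcal H$ be the closure of $\mathcal V$ in the Hilbert scheme of $\mathbb P^d$ with the classical topology. For $W\in\mathcal H$, let $I_n(W)$ be the degree $n$ part of its saturated homogeneous ideal, and let $I(W)\subset\mathbb C[z_1,\dots,z_d]$ be the ideal of its affine part. Finally, $[W]$ denotes the $m$-dimensional cycle of the affine part, with multiplicities.

**Theorem 2.3** *The space $\mathcal H$ is compact and metrizable, and its elements have dimension $m$. Moreover:*

*i) For all large $n$, the map $W\mapsto I_n(W)$ embeds $\mathcal H$ into a finite disjoint union of Grassmannians.*

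*ii) The support of $W$ depends continuously on $W$ in the Hausdorff metric of $\mathbb P^d$.*

*iii) For continuous, compactly supported $f$ on $\mathbb C^d$, the map $W\mapsto\int_{[W]}f\,dA$ is continuous.*

Compactness and *i)* follow from the construction of the Hilbert scheme and the finiteness of the set of Hilbert polynomials occurring in $\mathcal V$, see [12]. Part *ii)* holds because the universal family is proper and flat, and flat holomorphic maps are open [13]. Part *iii)* combines the continuity of the Hilbert–Chow map [14, Ch. I.6] with that of integration over cycles [15].

## 3 Results

Our first theorem replaces the ambient dimension in (1) by the dimension of a variety. Its constant is
$$C_{d,m}:=\Big(\frac{d+m}{2m}\Big)^{m/2}\Big(\frac{d+m}{d-m}\Big)^{(d-m)/4}\le\Big(\frac{ed}{m}\Big)^{m/2}.$$

**Theorem 3.1** *Let $V\in\mathcal V(d,m,D)$, $X\subset V\cap\mathbb R^d$, and $0<\sigma<\tau$. Then*
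$$\|\mathrm{id}:H_\sigma(X)\to H_\tau(X)\|^2\le C_{d,m}\,D\,\max\Big\{\frac\tau\sigma,\sqrt{\frac dm}\Big\}^m .$$
*If $m\ge d/2$, the maximum can be replaced by $\tau/\sigma$.*

For example, every subset of a plane curve of degree $D$ satisfies $N_X(\sigma,\tau)\le1.62\,D\tau/\sigma$. By (2), the theorem is a Loewner-order inequality between Gaussian kernel matrices, and it depends neither on the number of points nor on their spacing.

The expression $C_{d,m}$ tends to $1$ both as $m\to d$ and as $m\to0$. The first endpoint corresponds to (1). The second corresponds to the bound $N_X\le D$ for a set of $D$ points. To derive the latter, note that $k_\kappa-1/D=k_{\kappa/\sqrt2}^2-1/D$ is positive semidefinite on such a set by [4, Cor. 2], take $\kappa^2=\tau^2-\sigma^2$, and multiply by $k_\sigma$.

The joint dependence on the degree and the widths in Theorem 3.1 is optimal up to constants.

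**Corollary 3.2** *For all $t>1$ and $D\ge1$ we have*
$$(2e)^{m-d}\min\{Dt^m,t^d\}\le\Lambda(t)\le\big(\sqrt e\,d/m\big)^m\min\{Dt^m,t^d\}.$$

Our main result determines the constant exactly for large ratios.

**Theorem 3.3** *For all $0<m<d$ and $D\ge1$ we have*
$$\lim_{t\to\infty}t^{-m}\Lambda(t)=D .$$

The variety in the definition of $\Lambda(t)$ may change with $t$. The theorem therefore covers sheets that nearly coincide, as well as non-real sheets that approach $\mathbb R^d$. The constant $D$ is approached by $D$ parallel planes whose distances are small compared with $1/\sigma$ and large compared with $1/\tau$. We do not know whether $\Lambda(t)\le Dt^m$ holds for every $t$.

Next we show that an algebraic assumption is necessary.

**Theorem 3.4** *If no non-zero polynomial vanishes on $X\subset\mathbb R^d$, then $\lim_{\sigma\to0}N_X(\sigma,t\sigma)=t^d$ for all $t>1$.*

**Corollary 3.5** *Let $X\subset\mathbb R^d$ be non-empty and $N_X^*(t):=\sup_{\sigma>0}N_X(\sigma,t\sigma)$.*

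*i) If $X$ lies in an algebraic hypersurface, then $N_X^*(t)=O(t^{d-1})$. Otherwise $N_X^*(t)=t^d$ for all $t>1$.*

*ii) If $X$ is semialgebraic of dimension $m$, then $t^{-m}N_X^*(t)$ lies between two positive constants for all $t>1$.*

**Remark 3.6** Let $\mu$ be a finite complex measure on $V\cap\mathbb R^d$, where $V\in\mathcal V$, and put $E(R):=R^{m-d}\int|\hat\mu(\xi)|^2e^{-|\xi|^2/R^2}d\xi$. Approximating $\mu$ by finitely supported measures, we obtain
$$E(R)\le(\sqrt e\,d/m)^mD\,E(R'),\qquad 0<R<R'.$$
The behavior of such averages as $R\to\infty$ on smooth manifolds goes back to Agmon and Hörmander [16]. The inequality above compares any two finite scales and allows singularities.

We close this section with two consequences for support vector machines. Given a risk $\mathcal R$ with minimal value $\mathcal R^*$, the approximation error function considered in [1] is
$$a_\sigma(\lambda):=\inf_{f\in H_\sigma(X)}\lambda\|f\|^2_{H_\sigma(X)}+\mathcal R(f)-\mathcal R^*.$$
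Clearly $a_\tau(\lambda)\le a_\sigma(N_X(\sigma,\tau)\lambda)$. For inputs on a variety, a bound for one width thus carries over to all larger widths, at the price of a factor of order $D(\tau/\sigma)^m$ in $\lambda$.

Bounds on $a_\tau$ are usually obtained by smoothing a target function with a Gaussian. Smoothing in $\mathbb R^d$ leads to squared norm bounds of order $\tau^d$ in [5], while the order $\tau^m$ in [6] and [7] comes with constants depending on a smooth manifold. Our estimates give the order $\tau^m$ uniformly over varieties.

**Corollary 3.7** *Let $V\in\mathcal V$ and $X\subset V\cap\mathbb R^d$. Let $h:\mathbb R^d\to[-1,1]$ be measurable and supported in a ball of radius $R>1/\tau$. Then $f:=h*\big((\tau^2/\pi)^{d/2}e^{-\tau^2|\cdot|^2}\big)$ satisfies*
$$\|f\|^2_{H_\tau(X)}\le e\,2^dD\,(R\tau)^m.$$

## 4 Proofs

As in [4], we split the kernel into a Schur product. We fix $r\in(0,1)$ and, for the upper bounds, rescale so that $\tau^2=1+r$. Thus $k_\tau=k_{\sqrt r}\,k_1$. We write $\varphi:=\varphi_{\sqrt r}$ and note that $\varphi^2$ is a probability density on $\mathbb R^d$. For finite $X$, let $K$ be the kernel matrix of $k_1$, let $v_a:=(\varphi(x-a))_{x\in X}$, and put
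$$\theta_X(a):=v_a^TK^{-1}v_a=\|\varphi(\cdot-a)\|^2_{H_1(X)}.$$

Theorem 3.1 rests on two lemmas. The first reduces the operator norm to an integral.

**Lemma 4.1** *Let $X$ be finite, $\sigma^2<2r$, and $\rho^{-2}:=\sigma^{-2}-(2r)^{-1}$. Then*
$$N_X(\sigma,\tau)\le M_X:=\Big(\frac\rho\sigma\Big)^d\sup_{b\in\mathbb R^d}\int_{\mathbb R^d}k_\rho(a,b)\theta_X(a)\,da .$$

**Proof:** For real weights $c$ define
$$u(a):=\sum_xc_x\varphi(x-a)^2,\qquad\omega(a):=\sum_{x,y}c_xc_y\varphi(x-a)\varphi(y-a)k_1(x,y).$$
The Cauchy–Schwarz inequality for $K$ and $K^{-1}$, together with (3), gives
$$u(a)^2\le\omega(a)\theta_X(a),\qquad\int\omega(a)\,da=Q_\tau(c). \tag{5}$$
Convolution with $\varphi^2$ maps $e^{-\rho^2|\cdot|^2}$ to $(\rho'/\rho)^de^{-\rho'^2|\cdot|^2}$, where $\rho'^{-2}=\rho^{-2}+(4r)^{-1}$. Applying this twice yields
$$Q_\sigma(c)=(\rho/\sigma)^d\iint k_\rho(a,b)u(a)u(b)\,da\,db .$$
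By (5) we have $2|u(a)u(b)|\le\omega(a)\theta_X(b)+\omega(b)\theta_X(a)$. Hence $Q_\sigma(c)\le M_XQ_\tau(c)$. ∎

The second lemma bounds $M_X$ by counting dimensions. Chardin's bound was applied to ranks of kernels in [8]. Here we apply it to a Mehler expansion that diagonalizes two kernels simultaneously.

**Lemma 4.2** *Let $V\in\mathcal V$, let $X\subset V\cap\mathbb R^d$ be finite, and assume*
$$t^2>\frac1r\qquad\text{and}\qquad t^2>\frac{1+r}{4r(1-r)} . \tag{6}$$
*Then $\sigma^2<2r$ and $M_X\le D\,r^{-(d-m)/2}(1-r^2)^{-m/2}\,t^m$.*

**Proof:** Since $\sigma^2=(1+r)/t^2$, the assumptions give $\sigma^2<2r$ and $\sigma^2<4r(1-r)$. Define $\varepsilon$ by $1/\varepsilon=4/\sigma^2-1/r$. Then $0<\varepsilon<\min\{r,1-r\}$.

Because $\mathcal V$ is translation invariant, it suffices to consider $b=0$. We use $\varphi(x-a)\varphi(y-a)=e^{-r|x-y|^2}\varphi(a-\frac{x+y}2)^2$ and the convolution formula from the previous proof, in which $\rho'^2=4\varepsilon$. This gives
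$$\Big(\frac\rho\sigma\Big)^d\int k_\rho(a,0)\theta_X(a)\,da=\Big(1+\frac\varepsilon r\Big)^{d/2}\operatorname{tr}(K^{-1}G), \tag{7}$$
where $G$ is the matrix of the kernel $G(x,y):=\exp(-r|x-y|^2-\varepsilon|x+y|^2)$ on $X$. Now put
$$p_0:=\sqrt{\frac{r\varepsilon}{(1-r)(1-\varepsilon)}},\qquad p_1:=\frac{1-\varepsilon}{r}\,p_0=\sqrt{\frac{\varepsilon(1-\varepsilon)}{r(1-r)}} .$$
Then $0<p_0<p_1<1$, and substitution shows
$$1/p_1-p_0=r(1/p_0-p_0),\qquad p_1-p_0=\varepsilon(1/p_0-p_0). \tag{8}$$

Let $h_\nu$, $\nu\in\mathbb N_0^d$, be the orthonormal Hermite functions. For $0<p<1$ and $w=(1-p)/(1+p)$, Mehler's formula reads
$$\big(\pi(1-w^2)\big)^{d/2}\sum_\nu w^{|\nu|}h_\nu(x)h_\nu(y)=\exp\Big(-\frac{|x-y|^2}{4p}-\frac{p|x+y|^2}4\Big).$$
Let $w_i:=(1-p_i)/(1+p_i)$, $s^2:=4/(1/p_0-p_0)$, and
$$g_\nu(x):=\big(\pi(1-w_0^2)\big)^{d/4}w_0^{|\nu|/2}\,h_\nu(sx)\,e^{p_0s^2|x|^2/2}.$$
Mehler's formula for $p_0$ and $p_1$, combined with (8), gives
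$$k_1(x,y)=\sum_\nu g_\nu(x)g_\nu(y),\qquad G(x,y)=\lambda^d\sum_\nu q^{|\nu|}g_\nu(x)g_\nu(y),$$
where $q:=w_1/w_0\in(0,1)$ and $\lambda:=\sqrt{(1-w_1^2)/(1-w_0^2)}$.

Let $K_n$ be the matrix of $\sum_{|\nu|\le n}g_\nu(x)g_\nu(y)$ on $X$. Since $0\preceq K_n\preceq K$, the eigenvalues of $K^{-1}K_n$ lie in $[0,1]$. Each $g_\nu$ is a polynomial of degree $|\nu|$ times one fixed Gaussian. Hence Theorem 2.2 gives
$$\operatorname{tr}(K^{-1}K_n)\le\operatorname{rank}K_n\le D\binom{n+m}m.$$
Since $G=\lambda^d(1-q)\sum_{n\ge0}q^nK_n$, we conclude that
$$\operatorname{tr}(K^{-1}G)\le D\lambda^d(1-q)^{-m}. \tag{9}$$

It remains to evaluate the constants. We have
$$\lambda=\sqrt{\frac{p_1}{p_0}}\,\frac{1+p_0}{1+p_1},\qquad1-q=\frac{2(p_1-p_0)}{(1-p_0)(1+p_1)}.$$
By (8), $1+p_1=(1+p_0)(1-\varepsilon+\varepsilon/p_0)$. Using (8) once more, we obtain
$$\frac1\lambda=\sqrt{r(1-\varepsilon)}+\sqrt{\varepsilon(1-r)},\qquad\frac\lambda{1-q}=\frac{\sqrt{p_0p_1}}{2\varepsilon}=\frac1{\sqrt{4\varepsilon(1-r)}} .$$
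In particular $\lambda^{-2}=r+\varepsilon+2r\varepsilon(1/p_0-1)\ge r+\varepsilon$. Therefore
$$\Big(1+\frac\varepsilon r\Big)\lambda^2\le\frac1r,\qquad\Big(1+\frac\varepsilon r\Big)\frac{\lambda^2}{(1-q)^2}=\frac1{\sigma^2(1-r)}=\frac{t^2}{1-r^2}.$$
Inserting these into (7) and (9) finishes the proof. ∎

**Proof of Theorem 3.1:** We may assume that $X$ is finite. Choose $r^2:=(d-m)/(d+m)$, so that $C_{d,m}=r^{-(d-m)/2}(1-r^2)^{-m/2}$. If $t^2\le1/r$, then (1) gives $N_X(\sigma,\tau)\le t^d\le C_{d,m}t^m$. If (6) holds, the two lemmas give $N_X(\sigma,\tau)\le C_{d,m}Dt^m$.

For $r\le3/5$ the first condition in (6) implies the second, so all $t$ are covered. This includes the case $m\ge d/2$. For $r>3/5$ we have $(1+r)^2\le2(1+r^2)<4r(1+r^2)$, and hence
$$\frac{1+r}{4r(1-r)}<\frac{1+r^2}{1-r^2}=\frac dm .$$
Thus all $t\ge\sqrt{d/m}$ are covered. For smaller $t$ we use that $\Lambda$ is non-decreasing. ∎

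**Proof of Corollary 3.2:** The upper bound follows from Theorem 3.1 and (1). If $Y\subset\mathbb R^{d-m}$ has at most $D$ points, then $\mathbb C^m\times Y\in\mathcal V$. Product weights in (2) and the equality case of (1) give
$$\Lambda(t)\ge t^m\,Q_1(\mathbf 1_Y)/Q_t(\mathbf 1_Y). \tag{10}$$
Choose $Y\subset t^{-1}\mathbb Z^{d-m}\cap[0,1]^{d-m}$ with $n$ points, where $\min\{D,t^{d-m}\}\le n\le D$. Then $Q_1(\mathbf 1_Y)\ge e^{m-d}n^2$. Since $\sum_{j\in\mathbb Z}e^{-j^2}<2$, we also have $Q_t(\mathbf 1_Y)\le2^{d-m}n$. ∎

Theorem 3.3 requires two further lemmas. The first is a complex counterpart of Kane's bound on Gaussian surface area [17], and its proof adapts Huisken's monotonicity computation [18]. We write $z=x+iy$.

**Lemma 4.3** *For $V\in\mathcal V$ and $S,T>0$ we have*
$$\int_Ve^{-|x|^2/S-|y|^2/T}dA\le D\pi^m(ST)^{m/2}.$$

**Proof:** For $u\ge0$ put $S_u:=S+u$, $T_u:=T+u$, $\psi:=|x|^2/S_u+|y|^2/T_u$, and $F_u:=(S_uT_u)^{-m/2}e^{-\psi}$. Then
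$$4\,\partial_uF_u=F_u\big(|\nabla\psi|^2-2m/S_u-2m/T_u\big).$$
A complex $m$-plane $E$ has a real ONB of the form $v_1,iv_1,\dots,v_m,iv_m$. Hence the quadratic forms $|x|^2$ and $|y|^2$ both have trace $m$ on $E$. With $P_E$ denoting the orthogonal projection, the trace of the Hessian on $E$ therefore satisfies
$$\operatorname{tr}_E\nabla^2F_u=F_u\big(|P_E\nabla\psi|^2-2m/S_u-2m/T_u\big)\le4\,\partial_uF_u .$$
On $V$, the form $\operatorname{tr}_{T_zV}\nabla^2F_u\,dA$ is a constant multiple of $dd^cF_u\wedge(dd^c|z|^2)^{m-1}$. Its integral vanishes by Theorem 2.2 *ii)*, whose volume bound justifies the cut-off at infinity. Hence $\int_VF_u\,dA$ is non-decreasing in $u$.

The volume bound also gives $\int_Ve^{-|z|^2/U}dA\le D\pi^mU^m$ for $U>0$. Taking $U=\max\{S_u,T_u\}$, we find $\lim_{u\to\infty}\int_VF_u\,dA\le D\pi^m$. ∎

For the second lemma we extend $\theta_X$ to ideals. Let $\mathcal S$ consist of those $g\in H_{1,\mathbb C^d}$ whose products with all polynomials lie in $H_{1,\mathbb C^d}$. Since $r<1$, we have $\varphi\in\mathcal S$, and a Gaussian integral gives $\|\varphi\|_1^2=(\pi(1-r))^{-d/2}$. For a polynomial ideal $I$, let $\langle I\rangle$ be the closed span of $\{pg:p\in I,\ g\in\mathcal S\}$ in $H_{1,\mathbb C^d}$. We put
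$$\theta(I):=\operatorname{dist}(\varphi,\langle I\rangle)^2,\qquad I_a:=\{p(\cdot+a):p\in I\}.$$
Real translations and real rotations act unitarily on $H_{1,\mathbb C^d}$ and preserve $\mathcal S$.

**Lemma 4.4** *Let $I$ be generated by an ideal $J$ of finite codimension $\ell$ in the polynomial ring of the last $d-m$ variables. Then*
$$\int_{\{0\}\times\mathbb R^{d-m}}\theta(I_a)\,da\le\ell\,(\pi(1-r))^{-m/2}.$$

**Proof:** Both $\varphi$ and $H_{1,\mathbb C^d}$ are tensor products, and the factor of $\varphi$ in the first $m$ variables has squared norm $(\pi(1-r))^{-m/2}$. It therefore suffices to work in $n:=d-m$ variables and to prove $\int_{\mathbb R^n}\theta(J_a)\,da\le\ell$.

The quotient map onto $\mathbb C[z]/J$ depends only on finitely many derivatives at the finitely many zeros of $J$. It thus extends to a continuous algebra homomorphism $\Pi$ on the entire functions. Since Gaussians are invertible, $\Pi$ maps every $H_{\gamma,\mathbb C^n}$ onto $\mathbb C[z]/J$. For entire $g$ put
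$$q_\gamma(g):=\min\{\|h\|_\gamma^2:\Pi h=\Pi g\}.$$
This is a Hermitian form in finitely many derivatives of $g$.

The space $\langle J\rangle$ lies in $\ker\Pi$. Its codimension in $H_{1,\mathbb C^n}$ is at most $\ell$, because the polynomial multiples of $\exp(-\sum_jz_j^2)$ are dense. Hence $\langle J\rangle=\ker\Pi\cap H_{1,\mathbb C^n}$, and so $\theta(J_a)=q_1(\varphi(\cdot-a))$.

Let $\gamma^2:=(1+r)/2$ and $\kappa^2:=(1-r)/2$, and let $(e_\nu)$ be the ONB of $H_{\kappa,\mathbb C^n}$ from Section 2. It satisfies $\sum_\nu e_\nu(z)^2=k_\kappa(z,\bar z)=1$ locally uniformly. We claim that
$$q_1(g)\le\sum_\nu q_\gamma(ge_\nu). \tag{11}$$
Indeed, assume that the right side is finite, and let $g_\nu$ attain $q_\gamma(ge_\nu)$. Then $\Pi(\sum g_\nu e_\nu)=\Pi(g\sum e_\nu^2)=\Pi g$. Since $\gamma^2+\kappa^2=1$, the claim follows from (4).

If $(f_i)$ is an ONB of $H_{\gamma,\mathbb C^n}$, then $\sum_iq_\gamma(f_i)=\ell$, since this is the trace of an orthogonal projection of rank $\ell$. The sum depends only on finitely many derivatives of $\sum_if_i(z)\overline{f_i(w)}=k_\gamma(z,w)$. By (3) and $r+\kappa^2=\gamma^2$ we also have
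$$\int\sum_\nu\varphi(z-a)e_\nu(z)\,\overline{\varphi(w-a)e_\nu(w)}\,da=k_\gamma(z,w),$$
with locally uniform convergence. Hence $\int\sum_\nu q_\gamma(\varphi(\cdot-a)e_\nu)\,da=\ell$, and (11) yields the assertion. ∎

**Proof of Theorem 3.3:** In (10) take $D$ collinear points with spacing $t^{-1/2}$. Then $Q_1(\mathbf 1_Y)\to D^2$ and $Q_t(\mathbf 1_Y)\to D$, so $\liminf t^{-m}\Lambda(t)\ge D$.

For the upper bound we show that, seen from a typical nearby point, the varieties converge to cylinders as in Lemma 4.4. Constants $C$ may depend on $d,m,D,r$.

For $W\in\mathcal H$ write $\theta(W):=\theta(I(W))$. If $W_j\to W$, then by Theorem 2.3 *i)* each $p\in I(W)$ is a limit of polynomials $p_j\in I(W_j)$ of bounded degree. Hence $\theta$ is upper semicontinuous, and it is bounded by $\|\varphi\|_1^2$. For finite $X\subset V\cap\mathbb R^d$ we have $\theta_X(a)\le\theta(V-a)$, because the elements of $\langle I(V-a)\rangle$ vanish on $X-a$.

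Let $\delta(W)\in[0,\infty]$ be the distance from $0$ to the affine part of $W$. It is continuous by Theorem 2.3 *ii)*. Thus $\Omega:=\{\delta<\infty\}$ is locally compact, and the sets $\{\delta\le R\}$ are compact. For $V\in\mathcal V$ and $\rho>0$, let $\mu_{V,\rho}$ be the image on $\Omega$ of the measure $(\rho^2/\pi)^{m/2}e^{-\rho^2|a|^2}da$ under $a\mapsto V-a$.

Choose $t_j\to\infty$, $V_j\in\mathcal V$, and finite sets $X_j\subset V_j\cap\mathbb R^d$ along which $\limsup t^{-m}\Lambda(t)$ is approached. Put $\sigma_j:=\tau/t_j$, and let $\rho_j$ be as in Lemma 4.1. Then $\rho_j\to0$ and $\rho_j/\sigma_j\to1$. After translating, we may assume that $b=0$ attains the supremum in that lemma up to a factor $1+o(1)$. With $\mu_j:=\mu_{V_j,\rho_j}$ we obtain
$$\limsup_{t\to\infty}t^{-m}\Lambda(t)\le\Big(\frac\pi{1+r}\Big)^{m/2}\liminf_{j\to\infty}\int\theta\,d\mu_j . \tag{12}$$

*Step 1: mass bounds.* For $S,T>0$ define
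$$\eta_{S,T}(W):=(\pi S)^{-d/2}(\pi T)^{-m/2}\int_{[W]}e^{-|x|^2/S-|y|^2/T}dA .$$
This function is lower semicontinuous by Theorem 2.3 *iii)*. Integrating first over $a$ and then applying Lemma 4.3, we get
$$\int\eta_{S,T}\,d\mu_{V,\rho}=\frac{\rho^m\pi^{-m}T^{-m/2}}{(1+\rho^2S)^{d/2}}\int_Ve^{-|x|^2/(S+\rho^{-2})-|y|^2/T}dA\le D . \tag{13}$$
If $V'\in\mathcal V$ and $\delta(V')\le R$, the lower volume bound in Theorem 2.2 gives $\eta_{R^2,R^2}(V')\ge R^{m-d}/C$. Consequently
$$\mu_{V,\rho}\{\delta\le R\}\le CR^{d-m}\qquad\text{for all }V,\rho,R. \tag{14}$$

*Step 2: distant varieties are negligible.* For each $W$ in the compact set $\{\delta\ge1\}\subset\mathcal H$ there is a $p\in I(W)$ with $p(0)=1$. By Theorem 2.3 *i)* and a finite covering, these polynomials can be chosen with uniformly bounded degrees and coefficients.

Given $V\in\mathcal V$ with $\delta(V)\ge1$, apply this to $V/\delta(V)$ and scale back. We obtain a $p\in I(V)$ of bounded degree such that the coefficients of $1-p$ have modulus at most $C/\delta(V)$. Since $1-(1-p)^d\in I(V)$, we have
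$$\theta(V)\le\|(1-p)^d\varphi\|_1^2\le C\delta(V)^{-2d}.$$
Summing over dyadic ranges of $\delta$ with the help of (14) gives
$$\int_{\{\delta>R\}}\theta\,d\mu_j\le CR^{-d},\qquad R\ge1. \tag{15}$$

*Step 3: an invariant limit.* By (14) we may pass to a subsequence such that $\mu_j$ converges vaguely to a Radon measure $\mu$ on $\Omega$. Semicontinuity and (13)–(15) give
$$\mu\{\delta\le R\}\le CR^{d-m},\qquad\int\eta_{1,T}\,d\mu\le D,\qquad\limsup_j\int\theta\,d\mu_j\le\int\theta\,d\mu . \tag{16}$$
For fixed $b\in\mathbb R^d$ and $\rho\le1$ we have
$$\big|e^{-\rho^2|a-b|^2}-e^{-\rho^2|a|^2}\big|\le C_b\,\rho\,e^{-\rho^2|a|^2/2}.$$
Together with (14) for $\rho_j/\sqrt2$, this shows that $\int\big(f(W-b)-f(W)\big)\,d\mu_j(W)=O(\rho_j)$ for all $f\in C_c(\Omega)$. Hence $\mu$ is invariant under real translations.

*Step 4: almost every limit is a cylinder.* The argument is a non-recurrence argument in the spirit of Furstenberg [19]. Fix a large $n$, and let $v$ be a Plücker vector of $I_n(W)$. Translation by $a$ acts on forms by $p(z_0,z)\mapsto p(z_0,z+z_0a)$. It therefore acts on Plücker vectors by $\exp B(a)$, where the operators $B(a)$ are nilpotent, commute, and depend linearly on $a$. The subspace
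$$L(W):=\{a\in\mathbb R^d:B(a)v=0\}$$
fixes $W$, and $L(W-a)=L(W)$. We claim that $\dim L(W)\ge m$ for $\mu$-almost all $W$.

If $\dim L(W)<m$, there is a coordinate subspace $E\subset\mathbb R^d$ of dimension $d-m+1$ with $E\cap L(W)=\{0\}$. Suppose that $a_i\in E$ and $W-a_i\to W$. Then $c_i\exp B(a_i)v\to v$ for some scalars $c_i$. Consider the unital algebra generated by the $B(a)$, modulo the annihilator of $v$. It is finite-dimensional and local, and $c_i\exp B(a_i)\to1$ in it. Reduction modulo the maximal ideal gives $c_i\to1$. The logarithm is a polynomial on unipotent elements, so $B(a_i)v\to0$, and thus $a_i\to0$.

Fix a metric on $\mathcal H$. By what we have just shown, every $W\in\Omega$ with $\dim L(W)<m$ belongs to one of the countably many compact sets
$$F_{E,k}:=\{W:\ \delta(W)\le k,\ \operatorname{dist}(W-a,W)\ge1/k\text{ for all }a\in E\text{ with }|a|\ge1\},\qquad k\in\mathbb N.$$
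Let $U\subset F_{E,k}$ be a Borel set of diameter less than $1/k$. For every $W$, the set $\{a\in E:W-a\in U\}$ has diameter at most $1$. Invariance, Fubini's theorem, and (16) now give
$$\mu(U)\,\operatorname{vol}_E\{|a|\le R\}=\int\operatorname{vol}_E\{|a|\le R:W-a\in U\}\,d\mu(W)\le C\mu\{\delta\le R+k\}=O(R^{d-m}).$$
Since $\dim E=d-m+1$, letting $R\to\infty$ gives $\mu(U)=0$. Finitely many such sets cover $F_{E,k}$, so the claim follows.

Now let $W\in\Omega$ and suppose that $L:=L(W)$ has dimension at least $m$. The ideal $I(W)$ is stable under differentiation along $L$. It is therefore generated by an ideal $J$ of polynomials in the coordinates of $L^\perp$. The affine part of $W$ is non-empty and has dimension at most $m$. Hence $\dim L=m$, and $J$ has a finite codimension $\ell(W)\ge1$. Moreover,
$$[W]=\sum_\zeta\ell_\zeta\,[\zeta+L+iL],\qquad\sum_\zeta\ell_\zeta=\ell(W),$$
where $\zeta$ runs over the zeros of $J$ in $L^\perp+iL^\perp$ and $\ell_\zeta$ denotes their multiplicities.

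*Step 5: averaging.* For a Borel function $f\ge0$ on the set of these cylinders, put
$$\tilde f(W):=\int_{L(W)^\perp}f(W-a)\,da=\pi^{-m/2}\int_{\mathbb R^d}f(W-a)\,e^{-|P_{L(W)}a|^2}da .$$
The second expression and the invariance of $\mu$ give the mass transport identity $\int f\tilde g\,d\mu=\int\tilde fg\,d\mu$. Lemma 4.4 and a direct Gaussian integration show that
$$\tilde\theta\le\ell\,(\pi(1-r))^{-m/2},\qquad\tilde\eta_{1,T}=\sum_\zeta\ell_\zeta\,e^{-|\operatorname{Im}\zeta|^2/T}.$$
In particular, $\tilde\eta_{1,T}$ increases to the translation invariant function $\ell$ as $T\to\infty$. Taking $f=\theta$ and $g=\eta_{1,T}/\ell$, we obtain from (16) that
$$\int\theta\,\frac{\tilde\eta_{1,T}}\ell\,d\mu=\int\frac{\tilde\theta}\ell\,\eta_{1,T}\,d\mu\le D\,(\pi(1-r))^{-m/2}.$$
By monotone convergence, $\int\theta\,d\mu$ satisfies the same bound. Then (12) and (16) give
$$\limsup_{t\to\infty}t^{-m}\Lambda(t)\le D(1-r^2)^{-m/2}.$$
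Since $r\in(0,1)$ was arbitrary, the theorem follows. ∎

**Proof of Theorem 3.4:** We use the flat limit familiar from kernel interpolation, see e.g. [20]. Fix $\nu\in\mathbb N_0^d$ and put $n:=|\nu|$. The point evaluations on $X$ span the dual of the space of polynomials of degree at most $n$. Hence there are weights on $X$ with $\sum_xc_xp(x)=\partial^\nu p(0)$ for all such $p$. Taylor's formula gives
$$\sigma^{-n}\sum_xc_xe^{i\sigma x\cdot\xi}=(i\xi)^\nu+O(\sigma|\xi|^{n+1}).$$
We insert linear combinations of these weights into (2) for $N_{\sigma X}(1,t)=N_X(\sigma,t\sigma)$. For every polynomial $p\ne0$ this yields
$$\liminf_{\sigma\to0}N_X(\sigma,t\sigma)\ge t^d\,\frac{\int|p(\xi)|^2e^{-|\xi|^2/4}d\xi}{\int|p(\xi)|^2e^{-|\xi|^2/(4t^2)}d\xi}.$$
The polynomials are dense in $L_2(e^{-|\xi|^2/(4t^2)}d\xi)$. The supremum of the last quotient is therefore $\sup_\xi e^{-(1-t^{-2})|\xi|^2/4}=1$. The reverse inequality is (1). ∎

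**Proof of Corollary 3.5:** Part *i)* follows from Theorems 3.1 and 3.4, where for $d=1$ we use the bound for finite sets. In *ii)*, the cases $m=0$ and $m=d$ follow from that bound and from (1).

Let $0<m<d$. The complex Zariski closure of $X$ has dimension $m$. Enlarging its lower-dimensional components places $X$ in a member of some $\mathcal V(d,m,D)$, and Theorem 3.1 gives the upper bound.

Furthermore, $X$ contains a compact piece of an $m$-dimensional $C^1$-manifold. Its normalized volume measure $\mu$ gives mass $O(R^m)$ to balls of radius $R$. Thus $\iint k_t\,d\mu\,d\mu=O(t^{-m})$, whereas $\iint k_1\,d\mu\,d\mu>0$. Approximating $\mu$ by finitely supported measures in (2) gives the lower bound. ∎

**Proof of Corollary 3.7:** Take $r=1/3$ and rescale so that $\tau^2=4/3$. Then $f=h*\varphi^2$. Choose $\sigma$ such that $\rho=1/R$ in Lemma 4.1. This gives $t^2=R^2\tau^2+2\in(3,3R^2\tau^2)$, so (6) holds.

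Let $c$ be real weights on a finite set $Y\subset X$, and let $b$ be the center of the ball. Since $h^2\le e\,k_\rho(\cdot,b)$ and $\rho>\sigma$, we obtain from (5) that
$$\Big(\sum_xc_xf(x)\Big)^2=\Big(\int hu\Big)^2\le Q_\tau(c)\int h^2\theta_Y\le e\,M_Y\,Q_\tau(c).$$
Lemma 4.2 gives $M_Y\le D\,3^{d/2}(9/8)^{m/2}(R\tau)^m\le2^dD(R\tau)^m$. Since $\|f\|^2_{H_\tau(X)}=\sup_c(\sum_xc_xf(x))^2/Q_\tau(c)$, the assertion follows. ∎
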